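\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\im}{\mathrm{i}}

\begin{document}
\title{Age of Information for Heterogeneous Multiple-Source LCFS Networks:
Explicit Formulas and Sharp Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A monitor that hears about a source through several servers holds fresher
information than one that relies on a single server. We study the age of
information (AoI) in the network of Javani, Zorgui and Wang, where $m$ sources
are sensed by $n$ parallel servers and each arrival preempts the update in
service. For Poisson arrivals and exponential service with arbitrary
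heterogeneous rates, we give an explicit formula for the average AoI of every
source. We also compute it to relative error $\varepsilon$ with
$O(n\log(1/\varepsilon)\log(n/\varepsilon))$ real operations, whatever the
rates. Exact evaluation is necessarily exponential: already for one source,
every arithmetic expression for the average AoI has size at least $n2^n$, and
ours is optimal up to a constant factor. For Poisson arrivals and arbitrary
service distributions, we prove that the average AoI lies between $e/(e+1)$ and
$1$ times that of an explicit infinite-server queue, and that both constants are
best possible. For homogeneous exponential servers we find a rational closed form
for any number of Poisson sources, and a closed form for one source with renewal
arrivals and uniform random routing.
\end{abstract}

\section{Introduction}
Remote monitoring and control depend on how recent the receiver's knowledge of a
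source is. The age of information (AoI) \cite{kaul} measures this by the time
since the freshest delivered update was generated. One way to lower it, which
needs no coordination, is to let several sensors observe the same sources and
report over separate links.

Javani, Zorgui and Wang \cite{jzw} model this by $m$ sources and $n$ parallel
servers, with Poisson arrivals, exponential service, and the
last-come-first-serve discipline with preemption in service (LCFS). They obtain
the average AoI in closed form for one source and homogeneous servers
\cite[Thm.~1]{jzw}, and by a recursion for several sources and homogeneous
servers \cite[Thm.~2]{jzw}. For one source and heterogeneous servers they give an
algorithm that solves $(n+1)!$ linear equations \cite[Thm.~4]{jzw}. They ask for
an explicit formula in heterogeneous networks with any number of sources and
servers, and for results under other arrival and service distributions.

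We answer the first question, determine the size of the answer, and give results
in both directions of the second. Our contributions are the following. Arrivals
are Poisson except in the last item.
\begin{itemize}
\item For exponential service and any $m$, $n$ and rates, we give an explicit
formula for the average AoI, and an algorithm that reaches relative error
$\varepsilon$ with $O(n\log(1/\varepsilon)\log(n/\varepsilon))$ real operations.
For one source the formula has optimal size up to a constant factor, and its
exact value can have $\Omega(2^n)$ digits (Theorem~\ref{thm:main}).
\item For arbitrary service distributions, which may depend on both the source
and the server, we determine the average AoI up to the sharp factor $1+1/e$ by
comparison with an infinite-server queue (Theorem~\ref{thm:general}).
Consequently, when the total arrival rate of each server is fixed, a convex
program divides the servers among the sources within this factor of the optimum
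(Theorem~\ref{thm:share}).
\item For homogeneous exponential networks we replace the recursion of
\cite{jzw} by a sum of $n+1$ positive rational terms (Theorem~\ref{thm:homo}).
It shows that the square-root rule for the optimal rates, proved in \cite{jzw}
for $n=2$, fails for every $n\ge3$ if the weights are unequal
(Theorem~\ref{thm:rates}).
\item For one source and exponential service, we find the distribution of the
age under arbitrary jointly stationary arrivals. This extends the closed form
of \cite[Thm.~1]{jzw} to a randomly routed renewal stream, where the servers are
dependent (Theorem~\ref{thm:single}).
\end{itemize}

{\bf Related work.}
The analysis in \cite{jzw} uses stochastic hybrid systems \cite{yateskaul}, as
do the studies of parallel servers in \cite{yatespar,doncel}. The single-source
exponential network can also be viewed as a gossip network, and the recursion over
subsets in \cite{gossip} then gives its average AoI in exponentially many steps.
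Recent work treats two first-come-first-serve (FCFS) servers \cite{rossi} and a
shared pool of homogeneous servers \cite{akar}; both differ from the present model.

Our starting point combines two known facts. First, the age at the monitor is the
minimum of the ages of the individual servers. Bhati, Pillai and Vaze \cite{bhati}
use this for FCFS queues, with a gamma approximation when $n>2$; see also
\cite{fidler} for tail bounds in parallel systems. Second, the age of one
preemptive server is known, for one source \cite{inoue} and for several
\cite{najm,jiangmiyoshi,jiang,moltafet}. The explicit formula in
Theorem~\ref{thm:main}(a) follows quickly from these facts. The main work here is
in the error and size bounds of Theorem~\ref{thm:main}, and in the comparison of
Theorem~\ref{thm:general}. The age of infinite-server queues was studied in
\cite{kam,inoueinf}. Our algorithm rests on the standard error bound for the
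trapezoidal rule \cite{tw}. The fixed-point equation in the proof of
Lemma~\ref{lem:hazard} is a continuous analogue of the recursion for ratios of
partition functions of a repulsive lattice gas \cite{ss}.

Section~\ref{sec:model} describes the model and the known facts that we need.
Section~\ref{sec:homo} treats homogeneous networks, first with one source and then
with several. Section~\ref{sec:het} contains the main results, on heterogeneous
networks, and Section~\ref{sec:conc} concludes. The appendix holds the longer
proofs.

{\bf Notation.}
We write $[n]=\{1,\dots,n\}$ and $x^+=\max(x,0)$, and $\im$ is the imaginary unit.
Empty products and $0^0$ equal $1$.

\section{System Model and Preliminaries}\label{sec:model}
Updates of Source $i\in[m]$ are generated at Server $j\in[n]$ according to a
Poisson process of rate $\lambda_j^{(i)}$. The total rate at the server is
$\Lambda_j=\sum_i\lambda_j^{(i)}$. The service time of such an update is
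distributed as $S_j^{(i)}\in(0,\infty]$, where the value $\infty$ models a loss.
All arrival processes and service times are independent. Under LCFS, an update
that arrives at time $t$ with service time $s$ reaches the monitor at time $t+s$
if its server has no other arrival, from any source, in between. Otherwise it is
dropped.

The network is \emph{exponential} if each $S_j^{(i)}$ is exponential, with rate
$\mu_j^{(i)}$. It is \emph{homogeneous} if the arrival rates and service
distributions do not depend on $j$. We omit indices on which a parameter does not
depend. The model of \cite{jzw} is the exponential network with
$\mu_j^{(i)}=\mu_j$.

The age $\Delta_i(t)$ is $t$ minus the generation time of the freshest update of
Source $i$ delivered by time $t$. We work in the stationary regime. The
\emph{average AoI} is $\Delta_i=\E[\Delta_i(0)]$, which equals the long-run time
average in an ergodic system.

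Fix a source $i$. A server that never delivers updates of this source does not
affect its age, so we discard such servers and assume that at least one remains.
Let $F_j(x)$ be the probability that no update of Source $i$ both arrives at
Server $j$ and is delivered during $[0,x]$. Note that
$F_j(x)\ge e^{-\Lambda_jx}>0$. Define a finite measure on $(0,\infty)$ and its
total mass by
\begin{equation}\label{eq:nu}
\nu_j(ds)=\lambda_j^{(i)}e^{-\Lambda_js}\,\PP(S_j^{(i)}\in ds),
\qquad c_j=\nu_j(0,\infty)>0 .
\end{equation}
In an exponential network $\nu_j(ds)=a_je^{-b_js}ds$, where
\begin{equation}\label{eq:ab}
a_j=\lambda_j^{(i)}\mu_j^{(i)},\qquad b_j=\Lambda_j+\mu_j^{(i)} .
\end{equation}
Since $b_j^2\ge4a_j$, the polynomial $z^2-b_jz+a_j$ has real roots
$0<\alpha_j\le\beta_j$. With one source, these roots are $\lambda_j$ and $\mu_j$.

The next lemma collects the two known facts from the introduction
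\cite{bhati,najm,jiangmiyoshi,jiang,moltafet}. We include a proof because we need
them in the time domain.

\begin{lemma}\label{lem:basic}
We have $\PP(\Delta_i(0)>x)=F(x)\triangleq\prod_jF_j(x)$, so that
$\Delta_i=\int_0^\infty F(x)\,dx$. Moreover,
\begin{equation}\label{eq:renewal}
F_j(x)=1-\int_0^x\!\int_{(0,y]}F_j(y-s)\,\nu_j(ds)\,dy,
\qquad \int_0^\infty F_j(x)\,dx=\frac1{c_j}.
\end{equation}
In an exponential network, with
$\psi_j(x)=\int_0^xe^{-(\beta_j-\alpha_j)y}dy$,
\begin{equation}\label{eq:Fexp}
F_j(x)=e^{-\alpha_jx}\bigl(1+\alpha_j\psi_j(x)\bigr)
=\frac{\beta_je^{-\alpha_jx}-\alpha_je^{-\beta_jx}}{\beta_j-\alpha_j},
\end{equation}
where the last form needs $\alpha_j<\beta_j$. In particular,
\begin{equation}\label{eq:Fbounds}
e^{-\alpha_jx}\le F_j(x)\le(1+\alpha_jx)e^{-\alpha_jx}.
\end{equation}
\end{lemma}
\begin{proof}
The event $\Delta_i(x)>x$ occurs exactly when no update of Source $i$ arrives and
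is delivered during $[0,x]$. Stationarity and the independence of the servers give
the product formula.

Among the updates of Source $i$ that arrive at Server $j$ after time $0$, consider
one with arrival time $t$ and service time $s$. It is the first to be delivered if
and only if none was delivered by time $t$ and there is no arrival in $(t,t+s)$.
These events are independent, with probabilities $F_j(t)$ and $e^{-\Lambda_js}$.
Summing over the Poisson arrivals by the Mecke formula gives
$1-F_j(x)=\iint_{t+s\le x}F_j(t)\,dt\,\nu_j(ds)$, which is the first identity in
\eqref{eq:renewal}. Letting $x\to\infty$ gives $1-F_j(\infty)=c_j\int_0^\infty F_j$.
The integral is therefore finite, so $F_j(\infty)=0$ and the second identity follows.

In the exponential case, $F_j'(x)=-a_j\int_0^xF_j(y)e^{-b_j(x-y)}dy$. Hence
$F_j''+b_jF_j'+a_jF_j=0$ with $F_j(0)=1$ and $F_j'(0)=0$, whose solution is
\eqref{eq:Fexp}. Finally, $0\le\psi_j(x)\le x$ gives \eqref{eq:Fbounds}.
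\end{proof}

\section{AoI in Homogeneous Networks}\label{sec:homo}
\subsection{Single Source Multiple Servers}
In this subsection only, arrivals need not be Poisson or independent across
servers. The product formula is then unavailable, but exponential service still
gives an exact description of the age. For $n=1$ and renewal arrivals this
description is known \cite{inoue}.

\begin{theorem}\label{thm:single}
Consider one source and exponential servers with rates $\mu_1,\dots,\mu_n$. Let
the $n$ arrival streams be jointly stationary simple point processes, independent
of the service times.
\begin{enumerate}
\item[(a)] The stationary age is distributed as $\min_j(R_j+S_j)$. Here $R_j$ is
the first arrival time at Server $j$ after time $0$, and the $S_j$ are exponential
with rates $\mu_j$, independent of each other and of the arrivals.
\item[(b)] Suppose that $\mu_j=\mu$, and that each point of one stationary renewal
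process is sent to an independently and uniformly chosen server. Let $X>0$ be the
inter-arrival time, with $\E X^2<\infty$ and $L(s)=\E e^{-sX}$. Then
\begin{equation}\label{eq:GI}
\Delta=\frac{\E X^2}{2\E X}+\sum_{k=1}^n\frac{1-q_k}{k\mu}\prod_{l=1}^{k-1}q_l,
\qquad q_k=\frac{(n-k)L(k\mu)}{n-kL(k\mu)} .
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Condition on all arrivals. If $R_j\le x$, the arrivals at Server $j$ cut
$[R_j,x]$ into intervals, one for each update. An update is delivered by time $x$
exactly when its service time fits in its interval. The probability that none fits
is $e^{-\mu_j(x-R_j)}$. The servers are conditionally independent, so
\[
\PP(\Delta(x)>x)=\E\prod_je^{-\mu_j(x-R_j)^+}=\PP\bigl(\min_j(R_j+S_j)>x\bigr).
\]

(b) Order the $R_j$ as $R_{(1)}<\dots<R_{(n)}$. Put $T_k=R_{(k+1)}-R_{(k)}$ for
$k<n$, and $T_n=\infty$. The variable $R_{(1)}$ is the residual time of the renewal
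process and has mean $\E X^2/(2\E X)$. For $k<n$, the gap $T_k$ is a sum of a
geometric number of copies of $X$, with success probability $(n-k)/n$. The gaps are
independent, and $\E e^{-k\mu T_k}=q_k$ for all $k\in[n]$. Exactly $k$ of the
exponential clocks in (a) have started during the $k$-th gap. Thus
\[
\Delta=\E R_{(1)}+\sum_{k=1}^n
\E\Bigl[\frac{1-e^{-k\mu T_k}}{k\mu}\prod_{l=1}^{k-1}e^{-l\mu T_l}\Bigr],
\]
which is \eqref{eq:GI}.
\end{proof}

A Poisson stream of total rate $n\lambda$ has
$q_k=(n-k)\lambda/(k\mu+(n-k)\lambda)$. In this case \eqref{eq:GI} reduces to the
formula of \cite[Thm.~1]{jzw}, which we write as
\begin{equation}\label{eq:jzw}
\Delta=\sum_{k=0}^n
\frac{\prod_{l=0}^{k-1}\bigl((n-l)\lambda\bigr)}
{\prod_{l=0}^{k}\bigl(l\mu+(n-l)\lambda\bigr)} .
\end{equation}

\subsection{Multiple Sources Multiple Servers}
We return to Poisson arrivals. By \eqref{eq:Fexp}, Source $i$ has the same age
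distribution as a single source with rates $(\lambda,\mu)=(\alpha,\beta)$. A
partial fraction expansion removes the square roots in $\alpha$ and $\beta$.

\begin{theorem}\label{thm:homo}
In a homogeneous exponential network with $m$ sources and $n$ servers, let
$a=\lambda^{(i)}\mu^{(i)}$ and $b=\Lambda+\mu^{(i)}$. Then
\begin{equation}\label{eq:homo}
\Delta_i=D_n(a)\triangleq\frac{nb}{2}\sum_{k=0}^n
\frac{\omega_k}{k(n-k)b^2+(n-2k)^2a},
\qquad \omega_k=\binom nk\Bigl(\frac kn\Bigr)^k\Bigl(1-\frac kn\Bigr)^{n-k}.
\end{equation}
For fixed $a$ and $b$, we have $\sqrt n\,\Delta_i\to\sqrt{\pi/(2a)}$ as
$n\to\infty$.
\end{theorem}
\begin{proof}
Put $\ell_k=k\beta+(n-k)\alpha$. For $\alpha<\beta$, expanding $F_1^n$ and
integrating gives
\begin{equation}\label{eq:binom}
\Delta_i=\sum_{k=0}^n\binom nk
\frac{\beta^{n-k}(-\alpha)^k}{(\beta-\alpha)^n\,\ell_k}.
\end{equation}
Let $G$ be this symmetric rational function of $\alpha,\beta$. It coincides with
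\eqref{eq:jzw} at $(\lambda,\mu)=(\alpha,\beta)$, a form that also gives
$\Delta_i$ when $\alpha=\beta$. Hence $G\prod_{k=0}^n\ell_k$ is a symmetric
polynomial, that is, a polynomial in $a=\alpha\beta$ and $b=\alpha+\beta$. Moreover,
\[
\ell_k\ell_{n-k}=Q_k\triangleq k(n-k)b^2+(n-2k)^2a,
\]
and $\ell_{n/2}=nb/2$ for even $n$. Fix $b>0$. As a rational function of $a$, $G$
then has at most simple poles, located at the distinct zeros of $Q_k$ for
$0\le k<n/2$.

At the zero of $Q_k$ the roots are $\alpha=-kb/(n-2k)$ and $\beta=(n-k)b/(n-2k)$.
There $\ell_l=nb(l-k)/(n-2k)$, so only $\ell_k$ vanishes, and $\ell_{n-k}=nb$. Also
$-\alpha/(\beta-\alpha)=k/n$. By \eqref{eq:binom}, $Q_kG\to nb\,\omega_k$ at this
point. Since the terms $k$ and $n-k$ of \eqref{eq:homo} are equal, $G$ and $D_n$
have the same principal parts, and $G-D_n$ is a polynomial in $a$.

Now let $a\to-\infty$. Both $\beta/(\beta-\alpha)$ and $-\alpha/(\beta-\alpha)$
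tend to $1/2$, and $|\ell_k|\to\infty$ unless $k=n/2$. Thus $G$ tends to $0$ for
odd $n$ and to $2\omega_{n/2}/(nb)$ for even $n$. The function $D_n$ has the same
limit, so $G=D_n$.

For the last claim, $F_1(x)=1-ax^2/2+O(x^3)$ gives
$F_1(y/\sqrt n)^n\to e^{-ay^2/2}$. By \eqref{eq:Fbounds},
\[
F_1(y/\sqrt n)^n\le\exp\Bigl(-\int_0^{\alpha y}\frac{s\,ds}{1+s/\sqrt n}\Bigr)
\le(1+\alpha y)e^{-\alpha y},
\]
so dominated convergence applies to
$\sqrt n\,\Delta_i=\int_0^\infty F_1(y/\sqrt n)^ndy$.
\end{proof}

\begin{corollary}
For $n=2,3,4$, the average AoI in Theorem~\ref{thm:homo} is respectively
\[
\frac b{2a}+\frac1{2b},\qquad
\frac b{3a}+\frac{4b}{3(2b^2+a)},\qquad
\frac b{4a}+\frac{27b}{16(3b^2+4a)}+\frac3{16b}.
\]
\end{corollary}

The first of these is \cite[Cor.~1]{jzw}. It implies that, for $n=2$, the rates
minimizing a weighted sum of ages are proportional to the square roots of the
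weights \cite[Thm.~3]{jzw}. Larger networks behave differently.

\begin{theorem}\label{thm:rates}
In a homogeneous exponential network with common service rate $\mu$, fix
$\Lambda$ and weights $w_i>0$. Subject to $\sum_i\lambda^{(i)}=\Lambda$, the sum
$\sum_iw_i\Delta_i$ has a unique minimizer. It is characterized by
$w_iD_n'(\mu\lambda^{(i)})$ being the same for all $i$. If $n\ge3$ and $w_i>w_l$,
it satisfies $\lambda^{(i)}/\lambda^{(l)}>\sqrt{w_i/w_l}$. As $n\to\infty$,
\[
\lambda^{(i)}\to\Lambda\,\frac{w_i^{2/3}}{\sum_lw_l^{2/3}} .
\]
\end{theorem}
\begin{proof}
Here $b$ is fixed. By \eqref{eq:homo}, $D_n$ is decreasing and strictly convex on
$a>0$, and tends to infinity at $0$. So there is a unique minimizer, it is
interior, and the Lagrange condition characterizes it. This condition shows that
$w_i>w_l$ implies $\lambda^{(i)}>\lambda^{(l)}$. Every term of
\[
-a^2D_n'(a)=\frac{nb}2\sum_{k=0}^n\omega_k(n-2k)^2\Bigl(\frac a{Q_k}\Bigr)^2
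\]
is nondecreasing in $a$, and the term $k=1$ is strictly increasing if $n\ge3$.
Therefore
$w_i/w_l=D_n'(\mu\lambda^{(l)})/D_n'(\mu\lambda^{(i)})<(\lambda^{(i)}/\lambda^{(l)})^2$.

The convex functions $\sqrt n\sum_iw_i\Delta_i$ converge on the open simplex to
$\sum_iw_i\sqrt{\pi/(2\mu\lambda^{(i)})}$, and convexity makes the convergence
locally uniform. The limit has a unique interior minimizer, proportional to
$w_i^{2/3}$. By convexity again, the minimizers converge to it.
\end{proof}

\section{AoI in Multiple-Source Heterogeneous Networks}\label{sec:het}
\subsection{Overview}
We now allow arbitrary rates. Lemma~\ref{lem:basic} expresses $\Delta_i$ as an
integral. For exponential service, expanding the integrand produces $2^n$ terms,
and we show that no arithmetic expression is essentially shorter. We then bound
$F$ in a complex sector whose angle depends neither on $n$ nor on the rates. This
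lets us recover the integral accurately from very few values of $F$.

For general service, $F_j$ is given only through \eqref{eq:renewal}. We compare
each server with an infinite-server queue, in an order that is preserved under
minima. The loss in the comparison therefore does not accumulate over the servers.

\subsection{Notations and definitions}
Let
\begin{equation}\label{eq:h}
H_j(x)=-\ln F_j(x),\qquad
h_j(x)=\int_{(0,x]}\frac{F_j(x-s)}{F_j(x)}\,\nu_j(ds).
\end{equation}
By \eqref{eq:renewal}, $H_j(x)=\int_0^xh_j$, so $h_j$ is the hazard rate of $F_j$.
It is bounded on bounded intervals. Next, put
\begin{equation}\label{eq:M}
M_j(x)=\int(x-s)^+\nu_j(ds)=\int_0^x\nu_j(0,y]\,dy,\qquad
\widetilde\Delta_i=\int_0^\infty e^{-\sum_jM_j(x)}dx .
\end{equation}
To interpret $\widetilde\Delta_i$, take an infinite-server queue with Poisson
arrivals of rate $\sum_jc_j$ and service distribution proportional to
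$\sum_j\nu_j$. The number of updates that arrive and leave during $[0,x]$ is
Poisson with mean $\sum_jM_j(x)$. Hence $\widetilde\Delta_i$ is the average AoI of
this queue. Finally, let
\begin{equation}\label{eq:theta}
\theta_j=\int s\,\nu_j(ds)\le\frac{\lambda_j^{(i)}}{e\Lambda_j},\qquad
\theta=\max_j\theta_j\le\frac1e ,
\end{equation}
where we used $se^{-\Lambda_js}\le1/(e\Lambda_j)$.

An \emph{arithmetic expression} is built from variables and real constants by
$+,-,\times,\div$, without reuse of intermediate results. Its \emph{size} is the
number of occurrences of variables. A \emph{real operation} is an arithmetic
operation, comparison, rounding, square root, exponential or logarithm.

\subsection{Main results}
The statements in this subsection are proved in the appendix. We begin with
exponential service and the sector bound.

\begin{lemma}\label{lem:sector}
In an exponential network, the entire function \eqref{eq:Fexp} satisfies
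$|F_j(re^{\im\phi})|\le F_j(2r/5)$ for all $r\ge0$ and $|\phi|\le\pi/6$.
\end{lemma}

\begin{algorithm}
\caption{Average AoI of Source $i$ in a heterogeneous exponential network.}
\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $a_j,b_j$ from \eqref{eq:ab} for $j\in[n]$, and
$\varepsilon\in(0,1/2]$
\State Compute the roots $\alpha_j\le\beta_j$, and set $\gamma\gets\max_j\alpha_j$
\State $\eta\gets\pi^2/\bigl(3\ln(1+10/\varepsilon)\bigr)$ and
$K\gets\lceil\ln(6n/\varepsilon)/\eta\rceil$
\State $x_k\gets e^{k\eta}/\gamma$ for $k=-K,\dots,K$
\State \textbf{return} $\widehat\Delta_i=\eta\sum_{k=-K}^Kx_k\prod_{j=1}^nF_j(x_k)$,
with $F_j$ from \eqref{eq:Fexp}
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Consider an exponential network with Poisson arrivals, $m$ sources, $n$ servers
and arbitrary rates.
\begin{enumerate}
\item[(a)] The average AoI of Source $i$ is
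\begin{equation}\label{eq:main}
\Delta_i=\frac1{\prod_{j}(\beta_j-\alpha_j)}\sum_{A\subseteq[n]}(-1)^{|A|}\,
\frac{\prod_{j\in A}\alpha_j\prod_{j\notin A}\beta_j}
{\sum_{j\in A}\beta_j+\sum_{j\notin A}\alpha_j},
\end{equation}
extended by continuity if $\alpha_j=\beta_j$ for some $j$.
\item[(b)] For $0<\varepsilon\le1/2$, Algorithm~\ref{alg} returns a value with
$|\widehat\Delta_i-\Delta_i|\le\varepsilon\Delta_i$. It uses
$O(n\log(1/\varepsilon)\log(n/\varepsilon))$ real operations, with an absolute
implied constant.
\item[(c)] Let $m=1$. Every arithmetic expression for $\Delta$ in the variables
$\lambda_j,\mu_j$ has size at least $n2^n$, and \eqref{eq:main} gives one of size
$2n(2^n+1)$. Moreover, for $\lambda_j=1$ and $\mu_j=1+2^{j-1}$, the denominator of
$\Delta$ in lowest terms has $\Omega(2^n)$ digits.
\end{enumerate}
\end{theorem}

The instance in (c) is described by $O(n^2)$ bits. So no polynomial-time algorithm
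can output the exact average AoI as a fraction, and this needs no complexity
assumption.

We turn to arbitrary service distributions. The next two lemmas concern one server.

\begin{lemma}\label{lem:hazard}
For any service distribution, the following hold.
\begin{enumerate}
\item[(a)] The function $h_j$ is nondecreasing.
\item[(b)] Where $\nu_j(0,x]>0$, the ratio $h_j(x)/\nu_j(0,x]$ is at least $1$ and
is nondecreasing in $x$.
\item[(c)] For fixed $x$, $\Lambda_j$ and service distribution, $H_j(x)$ is convex
in $\lambda_j^{(i)}\in[0,\Lambda_j]$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:compare}
For any service distribution, every $\kappa\ge1+\theta_j$ and every $u\ge0$,
\[
\int_0^uF_j(x)\,dx\ge\int_0^ue^{-M_j(\kappa x)}dx .
\]
\end{lemma}

\begin{theorem}\label{thm:general}
Consider a network with Poisson arrivals, $m$ sources, $n$ servers, and arbitrary
rates and service distributions. Then
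\begin{equation}\label{eq:general}
\frac e{e+1}\,\widetilde\Delta_i\le\frac{\widetilde\Delta_i}{1+\theta}
\le\Delta_i\le\widetilde\Delta_i .
\end{equation}
For each $\theta\in(0,1/e]$ there is a network with
$\Delta_i=\widetilde\Delta_i/(1+\theta)$. In particular, the constants $e/(e+1)$
and $1$ are best possible.
\end{theorem}

For exponential service, $\theta_j=a_j/b_j^2\le1/4$, so
$\Delta_i\ge\frac45\widetilde\Delta_i$. For any service distributions, if Source
$i$ supplies at most a fraction $p$ of the arrivals at each server, then
$\widetilde\Delta_i$ has relative error at most $p/e$.

\subsection{Cases with $2$ and $3$ Servers, and Rate Allocation}
\begin{example}
Take two exponential servers and any number of sources. With $B=b_1+b_2$ and
$\delta=a_1-a_2$, the four terms of \eqref{eq:main} add up to
\[
\Delta_i=\frac1B\Bigl(1+
\frac{(b_1B-\delta)(b_2B+\delta)}{B(a_1b_2+a_2b_1)+\delta^2}\Bigr).
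\]
The case $m=1$ is \cite[Thm.~5]{jzw}.
\end{example}

\begin{example}
Take one source and three exponential servers, with $\lambda_j=1$ and
$(\mu_1,\mu_2,\mu_3)=(2,3,5)$. Then
\[
\Delta=\frac18\Bigl(\frac{30}3-\frac{15}4-\frac{10}5+\frac56-\frac67+\frac38
+\frac29-\frac1{10}\Bigr)=\frac{11903}{20160}.
\]
The prime $7$ occurs in only one denominator and cannot cancel. This is the
mechanism behind the digit bound in Theorem~\ref{thm:main}(c).
\end{example}

We finish by asking how the servers should be divided among the sources. Fix the
service distributions and the total rates $\Lambda_j$. An \emph{allocation} is a
choice of $\lambda_j^{(i)}\ge0$ with $\sum_i\lambda_j^{(i)}=\Lambda_j$ under which
every source has finite average AoI.

\begin{theorem}\label{thm:share}
For Poisson arrivals and arbitrary service distributions, the following hold.
\begin{enumerate}
\item[(a)] For weights $w_i\ge0$, the sum $\sum_iw_i\widetilde\Delta_i$ is convex
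in the allocation. Any minimizer of it over a set of allocations minimizes
$\sum_iw_i\Delta_i$ over that set up to the factor $1+1/e$.
\item[(b)] Suppose that $\Lambda_j$ and the service distributions do not depend on
$j$. Given an allocation, form the homogeneous network with rates
$\lambda^{(i)}=\frac1n\sum_j\lambda_j^{(i)}$. The age of each source is
stochastically at least as large in the homogeneous network, and its average there
satisfies
\[
\Delta_i\le\Delta_i^{\rm hom}\le(1+1/e)\,\Delta_i .
\]
No smaller constant is valid for all such networks.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) With $\Lambda_j$ fixed, $M_j(x)$ is linear in $\lambda_j^{(i)}$, so
$\widetilde\Delta_i$ is convex. The guarantee follows from \eqref{eq:general}.

(b) By Lemma~\ref{lem:hazard}(c) and Jensen's inequality, averaging the rates
cannot increase $\sum_jH_j(x)$. This proves the stochastic order. Both networks
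have the same $\widetilde\Delta_i$, so
$\Delta_i^{\rm hom}\le\widetilde\Delta_i\le(1+1/e)\Delta_i$.

For sharpness, let $m=n$ and $\Lambda_j=1$, let all service times equal $1$, and
give each source its own server. Then $\Delta_i=e$ and $\widetilde\Delta_i=e+1$.
The homogeneous network has $\theta=1/(en)$, so $\Delta_i^{\rm hom}\to e+1$ as
$n\to\infty$, by \eqref{eq:general}.
\end{proof}

Thus, for identical and equally loaded servers and given total source rates,
spreading every source evenly is the worst choice for all sources at once.

\section{Conclusion}\label{sec:conc}
For LCFS networks with Poisson arrivals and exponential service, we gave an
explicit formula for the average AoI with any number of sources and heterogeneous
servers. Exact evaluation is exponential in $n$, while any prescribed accuracy
needs only a nearly linear number of real operations. For arbitrary service
distributions, an infinite-server queue determines the average AoI up to the sharp
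factor $1+1/e$. Our results for non-Poisson arrivals cover one source and
exponential service. Several sources with dependent non-Poisson streams are not
treated here, and we do not know the best constant in Theorem~\ref{thm:general}
for exponential service.

\appendix
\begin{proof}[Proof of Lemma~\ref{lem:sector}]
We drop the index $j$, and put $d=\beta-\alpha$ and $z=re^{\im\phi}$ with $r>0$.
We first show that
\begin{equation}\label{eq:psi}
|\arg\psi(z)|\le|\phi|,\qquad|\psi(z)|\ge\psi(r)\cos\phi .
\end{equation}
This is clear if $d=0$, since then $\psi(z)=z$. Otherwise write $d\cdot z=u+\im v$,
so that
\[
d\cdot\psi(z)=1-e^{-u}\cos v+\im e^{-u}\sin v .
\]
The real part is at least $1-e^{-u}>0$. The imaginary part has modulus at most
$|v|e^{-u}\le(|v|/u)(1-e^{-u})$. As $|v|/u=\tan|\phi|$, the bound on the argument
follows. The bound on the real part also gives $|\psi(z)|\ge\psi(r\cos\phi)$. This
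is at least $\psi(r)\cos\phi$, because $\psi$ is concave on $[0,\infty)$ and
$\psi(0)=0$.

By \eqref{eq:psi}, $F_j(z)=e^{-\alpha z}(1+\alpha\psi(z))$ has no zero in the
sector. Since $F_j'(z)=-\alpha\beta e^{-\alpha z}\psi(z)$, the function
$h=-F_j'/F_j$ satisfies
\[
\frac1{h(z)}=\frac1\beta+\frac1{\alpha\beta\,\psi(z)} .
\]
So $h$ is increasing on the positive axis, and \eqref{eq:psi} yields
$|\arg h(z)|\le|\phi|$ and $|h(z)|\ge h(r)\cos\phi$. Since
$\cos\phi\cos2\phi\ge\sqrt3/4>2/5$,
\[
-\frac{\partial}{\partial r}\ln|F_j(re^{\im\phi})|
=\operatorname{Re}\bigl(e^{\im\phi}h(z)\bigr)
\ge h(r)\cos\phi\cos2\phi\ge\tfrac25\,h(2r/5).
\]
Integrating from $0$ to $r$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
{\bf (a)} Multiply out the factors \eqref{eq:Fexp}, letting $A$ be the set of
servers that contribute $e^{-\beta_jx}$, and integrate each term. The integral of
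$F$ is continuous in the roots by \eqref{eq:Fbounds} and dominated convergence.

{\bf (b)} We use the following result \cite[Thm.~5.1]{tw}. Let $f$ be analytic in
the strip $|\operatorname{Im}t|<\sigma$ and tend to $0$ uniformly there as
$|t|\to\infty$. Suppose that $\int_{\mathbb R}|f(t+\im\phi)|\,dt\le C$ for all
$|\phi|<\sigma$. Then, for every $\eta>0$,
\[
\Bigl|\eta\sum_{k\in\mathbb Z}f(k\eta)-\int_{\mathbb R}f(t)\,dt\Bigr|
\le\frac{2C}{e^{2\pi\sigma/\eta}-1}.
\]
Take $f(t)=\gamma^{-1}e^tF(e^t/\gamma)$. It is entire and has integral $\Delta_i$.
For real $t$ and $|\phi|\le\pi/6$, Lemma~\ref{lem:sector} gives
\[
|f(t+\im\phi)|\le\gamma^{-1}e^tF\bigl(2e^t/(5\gamma)\bigr).
\]
The right side tends to $0$ as $|t|\to\infty$ and has integral $5\Delta_i/2$. With
$\sigma=\pi/6$, the error of the infinite sum is therefore at most
$5\Delta_i/(e^{\pi^2/(3\eta)}-1)=\varepsilon\Delta_i/2$.

It remains to bound the terms with $|k|>K$. By \eqref{eq:Fbounds},
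\[
e^{-n\gamma x}\le F(x)\le(1+\gamma x)e^{-\gamma x}\le1 .
\]
Hence $\Delta_i\ge1/(n\gamma)$ and $0\le\gamma f(t)\le e^t$. Also
$\gamma f(t)\le2e^{-t}$, because $y^2(1+y)e^{-y}\le4e^{-2}+27e^{-3}<2$ for $y\ge0$.
Since $\eta\sum_{k>K}e^{-k\eta}\le e^{-K\eta}$, we get
\[
\eta\sum_{|k|>K}f(k\eta)\le\frac{3e^{-K\eta}}\gamma
\le\frac\varepsilon{2n\gamma}\le\frac{\varepsilon\Delta_i}2 .
\]
The two errors total at most $\varepsilon\Delta_i$. The algorithm evaluates $n$
factors at each of $2K+1=O(\log(1/\varepsilon)\log(n/\varepsilon))$ points.

{\bf (c)} The last form in \eqref{eq:Fexp} is symmetric in $\alpha_j,\beta_j$. So
for one source, \eqref{eq:main} holds with $(\alpha_j,\beta_j)=(\lambda_j,\mu_j)$,
whichever rate is larger. This expression has size $2n(2^n+1)$.

For the lower bound we count degrees. View $\Delta$ as a rational function of
$\lambda_1$ over the field of rational functions in the other variables. Each of
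the $2^{n-1}$ terms with $1\notin A$ has a simple pole, with nonzero residue, at
\[
\lambda_1=-\sum_{j\in A}\mu_j-\sum_{j\notin A,\ j\ne1}\lambda_j .
\]
No other term has a pole at that point, and the prefactor is finite and nonzero
there. Define the degree of a rational function as the larger of the degrees of its
numerator and denominator in lowest terms. Then $\Delta$ has degree at least
$2^{n-1}$ in $\lambda_1$. The degree is subadditive under $+,-,\times,\div$, so
$\lambda_1$ occurs at least $2^{n-1}$ times in any expression for $\Delta$. By
symmetry the same holds for each of the $2n$ variables.

The digit bound uses the classical argument for the denominators of harmonic
numbers. Let $n\ge3$, $\lambda_j=1$, $\mu_j=1+2^{j-1}$ and $N=n+2^n-1$. The
denominators $n+\sum_{j\in A}2^{j-1}$ in \eqref{eq:main} take each integer value
from $n$ to $N$ exactly once. Let $p$ be a prime in $(N/2,N]$. Since
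$N/2\ge2^{n-1}+1\ge n$, the prime $p$ divides exactly one of these denominators. It
divides no $\mu_j$, and it does not divide $\prod_j(\mu_j-\lambda_j)$, which is a
power of $2$. Hence $p$ divides the reduced denominator of $\Delta$. By the prime
number theorem, the product of these primes is $e^{(1/2+o(1))N}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hazard}]
We drop the index $j$. By \eqref{eq:h}, $h=\Phi h$ for the order-preserving map
\[
(\Phi g)(x)=\int_{(0,x]}\exp\Bigl(\int_{x-s}^xg(y)\,dy\Bigr)\nu(ds).
\]
Set $g_0=0$ and $g_{k+1}=\Phi g_k$. These functions increase to a limit $g\le h$,
and $g=\Phi g$ by monotone convergence. For $x\le x_0$,
\[
0\le h(x)-g(x)\le c\,e^{H(x_0)}\int_0^x\bigl(h(y)-g(y)\bigr)dy .
\]
Gronwall's inequality gives $g=h$. So $g_k\uparrow h$ pointwise.

(a) If $g_k$ is nondecreasing, then so is $x\mapsto\int_{x-s}^xg_k$ for each $s$,
and hence so is $g_{k+1}$. The property passes to the limit.

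(b) The ratio is the $\nu$-average over $s\in(0,x]$ of
$\exp(\int_{x-s}^xh)\ge1$. This quantity is nondecreasing in $s$, and by (a) it is
nondecreasing in $x$. When $x$ increases, the values already in the average do not
decrease, and the values newly included are at least as large as all of them. So
the average does not decrease.

(c) The measure $\nu$ is $\lambda^{(i)}$ times a fixed measure. Consider the class
of nonnegative, nondecreasing, convex functions of $\lambda^{(i)}$. It is closed
under integration against positive measures, exponentiation, multiplication by
$\lambda^{(i)}$, and finite pointwise limits. It therefore contains every $g_k(x)$,
then $h(x)$, and then $H(x)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:compare}]
We drop the index $j$, so that $F$ and $\theta$ now refer to this one server. The
function
\[
J(u)=\int_0^u\bigl(F(x)-e^{-M(\kappa x)}\bigr)dx
\]
is continuously differentiable and $J(0)=0$. Suppose that it takes a negative
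value. By the mean value theorem, applied from the last zero of $J$ before that
point, there is $u>0$ with $J(u)<0$ and $J'(u)<0$. The second inequality says that
$H(u)>M(\kappa u)$.

{\bf Step 1: the hazard rate at $u$ is large.}
Since $H(u)>0$, the mass $\bar c=\nu(0,u]$ is positive. By
Lemma~\ref{lem:hazard}(b), $h(x)\le h(u)\,\nu(0,x]/\bar c$ for $x\le u$. Integrating
this, and using $(\kappa u-s)^+\ge\kappa(u-s)^+$, we get
\[
\kappa M(u)\le M(\kappa u)<H(u)\le\frac{h(u)}{\bar c}\,M(u).
\]
Hence $M(u)>0$ and $h(u)>\kappa\bar c$.

{\bf Step 2: truncate the service times.}
Modify the server by replacing every service time of Source $i$ that exceeds $u$
with $\infty$. Mark the quantities of the modified server with a bar. Then
$\bar\nu$ is the restriction of $\nu$ to $(0,u]$ and has mass $\bar c$. By their
definitions, $\bar F=F$ and $\bar h=h$ on $[0,u]$. Also $\bar M\le M$, and $\bar M$
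is $\bar c$-Lipschitz. From $J(u)<0$ we obtain
\begin{equation}\label{eq:head}
\int_0^u\bar F(x)\,dx<\int_0^ue^{-\bar M(\kappa x)}dx .
\end{equation}
By Lemma~\ref{lem:hazard}(a) for the modified server,
$\bar h(x)\ge h(u)>\kappa\bar c$ for $x\ge u$. For such $x$,
\begin{equation}\label{eq:tail}
\bar H(x)\ge H(u)+\kappa\bar c\,(x-u)
\ge\bar M(\kappa u)+\kappa\bar c\,(x-u)\ge\bar M(\kappa x).
\end{equation}

{\bf Step 3: compare the means.}
We have $\bar M(y)\ge(\bar cy-\theta)^+$, because $\int s\,\bar\nu(ds)\le\theta$.
Combining \eqref{eq:renewal}, \eqref{eq:head} and \eqref{eq:tail},
\[
\frac1{\bar c}=\int_0^\infty\bar F(x)\,dx
<\int_0^\infty e^{-\bar M(\kappa x)}dx
\le\int_0^\infty e^{-(\kappa\bar cx-\theta)^+}dx
=\frac{1+\theta}{\kappa\bar c}\le\frac1{\bar c}.
\]
This contradiction shows that $J\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
By Lemma~\ref{lem:hazard}(b), $H_j\ge M_j$ for every $j$. This gives
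$\Delta_i\le\widetilde\Delta_i$.

For the lower bound, let $\kappa=1+\theta$. We use the standard argument that the
increasing concave order is preserved under independent minima. Let $W\ge0$ be
continuous and nonincreasing with $W(0)=1$. Then $W(x)=\PP(V>x)$ for a random
variable $V\in(0,\infty]$, and Lemma~\ref{lem:compare} gives
\[
\int_0^\infty F_j(x)W(x)\,dx=\E\int_0^VF_j(x)\,dx
\ge\E\int_0^Ve^{-M_j(\kappa x)}dx=\int_0^\infty e^{-M_j(\kappa x)}W(x)\,dx .
\]
Apply this for $j=1,\dots,n$ in turn, with
$W(x)=\prod_{l<j}e^{-M_l(\kappa x)}\prod_{l>j}F_l(x)$. The result is
\[
\Delta_i\ge\int_0^\infty e^{-\sum_jM_j(\kappa x)}dx
=\frac{\widetilde\Delta_i}{1+\theta}.
\]
The first inequality in \eqref{eq:general} follows from \eqref{eq:theta}.

Finally, take one source and one server with arrival rate $1$ and deterministic
service time $s\in(0,1]$. Then $\theta=se^{-s}$, $\Delta=e^s$ by
\eqref{eq:renewal}, and $\widetilde\Delta=s+e^s=(1+\theta)\Delta$. As $s$ ranges
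over $(0,1]$, $\theta$ ranges over $(0,1/e]$.
\end{proof}

\end{document}
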